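# One Characteristic Determines a Generic Probability Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A characteristic generator learns the flow map of a probability flow ODE from $m$ of its trajectories. We ask how large $m$ has to be when the target is a Gaussian convolution of an unknown measure on $[0,1]^d$. For an open and dense set of targets, in every dimension, the answer is one: any arc of any characteristic determines the target, and hence the whole flow. The proof continues the characteristic to complex times, where it returns to time zero at a Zariski-dense set of complex seeds. Genericity cannot be dropped, since for $d\ge3$ no finite number of characteristics determines a nontrivial radial target. For every target, however, $m$ Gaussian seeds determine the flow up to an error $\exp(-cm^{1/(d-1)}\log m)$ when $d\geq 2$. Finally, if trajectories are known only to polynomial precision, then the number needed for accuracy $\delta$ is of exact order $(\log(1/\delta)/\log\log(1/\delta))^{d-1}$.

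## 1. Introduction

Flow-based generative models move Gaussian noise to data along the solutions of a probability flow ODE [2, 19]. These solutions are the characteristics of a continuity equation. One-step generators replace the numerical solver by a student that is fitted to the solver's output [15, 17, 18].

The characteristic generator of Ding et al. [9] is trained on $m$ entire trajectories. For a Gaussian convolution of a distribution on the cube, their error bound contains a fitting term $m^{-2/(d+4)}\log^2m$. Up to logarithms, this is the minimax rate for noisy regression of a Lipschitz function of $d+2$ variables.

A probability flow is far from an arbitrary Lipschitz function. Its velocity at each point is an average over the whole target, so each trajectory carries information about regions that it never visits. On the other hand, a trajectory is a function of one variable, while the unknown density is a function of $d$ variables. This leads to the following question:

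> *How many characteristics does it take to determine a probability flow?*

### 1.1. Contributions

(i) We prove that for an open and dense set of targets, every single characteristic determines the target (Theorem 3.5). Neither the target nor its competitors are assumed to lie in a parametric family.

(ii) We show that radial targets are exceptions when $d\ge3$ (Proposition 3.8). For all targets, we prove an error bound that decays faster than any power of $m$ (Theorem 3.9).

(iii) We find the sharp order of the number of characteristics needed at polynomial precision. Noise–sample pairs without the intermediate path require a strictly larger order (Theorem 3.10).

### 1.2. Main Results

Consider the interpolant $X_t=\alpha_tX_0+\beta_tX_1$, where $X_0\sim\mu_0$ and $X_1\sim\mu_1$ are independent. The coefficients are continuous on $[0,1]$ and $C^1$ on $[0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. On $[0,1)$, we require that $\alpha_t>0$ and that $\beta_t/\alpha_t$ be strictly increasing. This covers the linear interpolant and the Föllmer flow.

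**Assumption 1.** The prior is $\mu_0=\mathcal N(0,I_d)$.

**Assumption 2.** The target is $\mu_1^\nu=\mathcal N(0,\sigma^2I_d)*\nu$. Here $\sigma>0$ is fixed, and $\nu$ belongs to the set $\mathscr P$ of probability measures on $Q=[0,1]^d$.

These are the assumptions of [9], except that $\nu$ need not have a density. Let $\mu_t^\nu$ be the law of $X_t$, and let $g^\nu_{t,s}$ be the flow map of

$$\dot x(t)=\mathbb E\big[\dot\alpha_tX_0+\dot\beta_tX_1\mid X_t=x(t)\big].\tag{1.1}$$

The *characteristic with seed* $z\in\mathbb R^d$ is the curve $t\mapsto g^\nu_{0,t}(z)$. We compare two flows by

$$\mathcal R(\nu,\nu')=\sup_{0\le t\le s\le1}\mathbb E_{X\sim\mu_t^\nu}\big|g^\nu_{t,s}(X)-g^{\nu'}_{t,s}(X)\big|^2 .$$

This quantity dominates both the time-averaged risks of [9] and $W_2^2(\mu_1^\nu,\mu_1^{\nu'})$.

**Theorem 1.1** (Informal version of Theorem 3.5). *For an open and dense set of $\nu\in\mathscr P$, no other compactly supported measure has an arc of a characteristic in common with $\nu$.*

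Table 1 collects the results.

**Table 1.** What the data determine, for $d\ge2$ and $k_\delta=\log(1/\delta)/\log\log(1/\delta)$.

| Data | Targets | Conclusion | |
|---|---|---|---|
| One exact characteristic | Open dense set | $\mathcal R=0$ | Theorem 3.5 |
| $m$ exact characteristics, Gaussian seeds | All | $\mathcal R\le Ce^{-cm^{1/(d-1)}\log m}$ | Theorem 3.9 |
| Characteristics at precision $\mathrm{poly}(\delta)$, chosen seeds | All | Order $k_\delta^{d-1}$ is necessary and sufficient for $\mathcal R\le\delta^2$ | Theorem 3.10 |
| Exact noise–sample pairs | All | Order $k_\delta^{d}$ is necessary for $\mathcal R\le\delta^2$ | Theorem 3.10 |

### 1.3. Preliminaries and Notations

On $\mathbb C^d$, the product $z\cdot z'=\sum_iz_iz_i'$ is bilinear and $|z|$ is the Hermitian norm. The set $\mathscr P$ carries the weak topology, in which it is compact.

For a multi-index $\mathbf a$, let $m_{\mathbf a}(\nu)=\int u^{\mathbf a}d\nu$, and let $H_{\mathbf a}$ be the corresponding orthonormal Hermite polynomial for $\mu_0$. The space $\mathscr H_n=\operatorname{span}\{H_{\mathbf a}:|\mathbf a|=n\}$ has dimension at most $(n+1)^{d-1}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\sigma$.

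### 1.4. Organization

Section 2 extends characteristics to complex time. Section 3 states and discusses the results, and Section 4 concludes. Related work and all proofs are in the appendices.

## 2. Characteristics in Complex Time

In this section, $\nu$ and $\nu'$ are arbitrary compactly supported probability measures on $\mathbb R^d$.

### 2.1. A Normal Form for the Probability Flow ODE

Put $\tau_t=(\alpha_t^2+\sigma^2\beta_t^2)^{1/2}$ and $\gamma_t=\beta_t/\tau_t$, so that $\gamma_t$ increases from $0$ to $1/\sigma$. Define

$$Z_\nu(\xi,\lambda)=\int e^{\xi\cdot u-\lambda|u|^2/2}\,d\nu(u),\qquad M_\nu(\xi)=Z_\nu(\xi,0),\qquad f_\nu=\frac{\nabla Z_\nu}{Z_\nu},$$

where the gradient is taken in $\xi$. The function $Z_\nu$ is entire, and it is positive at real arguments.

**Proposition 2.1** (Normal form). *The solutions of (1.1) are the curves $x(t)=\tau_tw(\gamma_t)$, where*

$$\frac{dw}{d\gamma}=F_\nu(\gamma,w):=f_\nu(\gamma w,\gamma^2).\tag{2.1}$$

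Let $w_\nu(\gamma,z)$ be the solution with $w_\nu(0,z)=z$. For real $z$, it exists for all real $\gamma$ and is real analytic. For complex $z$, it exists for small complex $\gamma$.

### 2.2. Shared Seeds and Linked Seeds

The set of *shared seeds* is

$$A(\nu,\nu')=\{z\in\mathbb C^d:\ w_\nu(\gamma,z)=w_{\nu'}(\gamma,z)\text{ for all small }\gamma\}.$$

We record the differences of the moments of order $n$ in the polynomial

$$h_n=\sum_{|\mathbf a|=n}\frac{m_{\mathbf a}(\nu')-m_{\mathbf a}(\nu)}{\sqrt{\mathbf a!}}\,H_{\mathbf a}\in\mathscr H_n.\tag{2.2}$$

**Lemma 2.2** (Shared seeds). *Write $w_\nu(\gamma,z)=z+\sum_{n\ge1}c_n^\nu(z)\gamma^n$.*

*(a) Each $c_n^\nu$ is a polynomial in $z$ of degree less than $n$. Its coefficients are polynomials in the moments of $\nu$ of order at most $n$.*

*(b) If $h_1=\dots=h_{n-1}=0$, then $c_n^{\nu'}-c_n^\nu=\nabla h_n/n$.*

*(c) The set $A(\nu,\nu')$ is algebraic. It equals $\mathbb C^d$ only if $\nu'=\nu$.*

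Clearing the denominator in (2.1) gives the entire vector field

$$\mathcal X_\nu(\gamma,w)=(Z_\nu,\nabla Z_\nu)(\gamma w,\gamma^2)\qquad\text{on }\mathbb C\times\mathbb C^d .$$

We say that $z,z'\in\mathbb C^d$ are *$\nu$-linked* if the flow of $\mathcal X_\nu$ along some path in complex time carries $(0,z)$ to $(0,z')$. This is an equivalence relation.

**Lemma 2.3** (Linked seeds).

*(a) If $z\in A(\nu,\nu')$, then every seed that is $\nu$-linked to $z$ lies in $A(\nu,\nu')$.*

*(b) Let $O\subset\mathbb C^d$ be open. The set of $(\nu,z)\in\mathscr P\times\mathbb C^d$ such that $z$ is $\nu$-linked to a point of $O$ is open.*

Linking does not involve the competitor $\nu'$. A characteristic therefore determines $\nu$ as soon as no nonzero polynomial vanishes on all the seeds linked to its own.

## 3. Identifiability Analysis

### 3.1. Analysis for Distant Seeds

A long seed $z$ traverses a bounded range of $\xi=\gamma w$ while $\lambda=\gamma^2$ is still close to zero. In this range the continuation is governed by the complex zeros of the Laplace transform $M_\nu$.

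**Definition 3.1.** A measure $\nu\in\mathscr P$ is *non-degenerate* if, for every $\theta\in\mathbb C^d\setminus\{0\}$, the residues of the meromorphic function $s\mapsto\nabla M_\nu(s\theta)/M_\nu(s\theta)$ span $\mathbb C^d$.

Let $\varphi(z)=\operatorname{Re}(z\cdot z)+\operatorname{Im}(z\cdot z)$ and $\Omega_R=\{z\in\mathbb C^d:\varphi(z)>R\}$. This open set contains every real seed with $|z|^2>R$.

**Proposition 3.2** (Distant seeds). *Every non-degenerate measure has an open neighborhood $\mathscr V\subset\mathscr P$ and a threshold $R>0$ with the following property. If $\nu\in\mathscr V$, if $\nu'$ is a compactly supported probability measure, and if $A(\nu,\nu')$ meets $\Omega_R$, then $\nu'=\nu$.*

**Proposition 3.3** (Non-degeneracy is dense). *Non-degenerate densities are $L^1$-dense among the probability densities on $Q$.*

### 3.2. Analysis for Arbitrary Seeds

It remains to link ordinary seeds to distant ones. For $0<\delta<1/2$, let $B=(\delta,1-\delta)^d$. We call a probability density *admissible* if it has the form

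$$p(u)=q(u)\,\mathbf 1_B(u)\prod_{i=1}^d\exp\Big(-\frac{\delta}{u_i-\delta}-\frac{\delta}{1-\delta-u_i}\Big),$$

where $q$ is a polynomial that is positive on $Q$. By the Weierstrass theorem, admissible densities are $L^1$-dense. We add a small atom at the corner of the cube:

$$\nu_\varepsilon=\frac{p\,du+\varepsilon\delta_0}{1+\varepsilon}.$$

**Proposition 3.4** (Return to time zero). *Let $p$ be admissible and let $R>0$. For all sufficiently small $\varepsilon>0$, every $z\in\mathbb R^d$ with $|z|^2\le R$ is $\nu_\varepsilon$-linked to a point of $\Omega_R$.*

For large, nearly imaginary $\lambda$, the smooth part of $Z_{\nu_\varepsilon}$ is damped by oscillation, while the atom is not. The atom then controls the dynamics and carries the characteristic back to $\gamma=0$. By Lemma 2.3(b), it can afterwards be replaced by a smooth bump.

Call $\nu\in\mathscr P$ *rigid* if the following holds for every compactly supported probability measure $\nu'$ on $\mathbb R^d$: if a characteristic of $\nu'$ coincides with a characteristic of $\nu$ on a time interval of positive length, then $\nu'=\nu$.

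**Theorem 3.5** (One characteristic suffices). *Suppose Assumptions 1 and 2 hold, and let $d\ge1$. There is a weakly open set $\mathscr U\subset\mathscr P$ of rigid measures such that every probability density on $Q$ is an $L^1$-limit of smooth densities in $\mathscr U$.*

*In particular, $\mathscr U$ is open and dense in $\mathscr P$, and its densities form an $L^1$-open and dense subset of all densities on $Q$.*

The empirical measure of a sample from $\nu\in\mathscr U$ almost surely lies in $\mathscr U$ for all large sample sizes. A single exact trajectory of the model that memorizes this sample then determines every training point.

Theorem 3.5 also shows that characteristic fitting can be consistent with $m=1$.

**Corollary 3.6** (Fitting one trajectory). *Let $\nu\in\mathscr U$, $z\in\mathbb R^d$, $0<T<1$ and $t_k=kT/K$. Suppose that a teacher with $K$ steps produces points $\widehat x_k$ such that $\max_{k\le K}|\widehat x_k-g^\nu_{0,t_k}(z)|\to0$ as $K\to\infty$. If*

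$$\widehat\nu_K\in\operatorname*{arg\,min}_{\nu'\in\mathscr P}\sum_{k=0}^K\big|\widehat x_k-g^{\nu'}_{0,t_k}(z)\big|^2,$$

*then $\mathcal R(\nu,\widehat\nu_K)\to0$.*

**Remark 3.7** (Unknown noise level). The competitor in Theorem 3.5 may have a different noise level $\sigma'>0$. With $e=\sigma'^2-\sigma^2$, its field in the coordinates of Proposition 2.1 is

$$\frac1{1+e\gamma^2}\Big\{e\gamma w+f_{\nu'}\Big(\frac{\gamma w}{1+e\gamma^2},\frac{\gamma^2}{1+e\gamma^2}\Big)\Big\}.$$

The shared seeds again form an algebraic set. Lemma 2.3(a) still holds after moving the time path off the isolated points where $1+e\gamma^2=0$. The same proof shows that all seeds are shared, so the two targets coincide.

### 3.3. Analysis for Arbitrary Targets

Some restriction on the target is necessary in Theorem 3.5.

**Proposition 3.8** (Radial targets). *Let $d\ge3$. Suppose that $\nu\in\mathscr P$ is rotation invariant about some point and is not a point mass. For every finite set of seeds, some $\nu'\in\mathscr P\setminus\{\nu\}$ has the same characteristics as $\nu$ from all these seeds.*

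Even for such targets, the remaining ambiguity is very small.

**Theorem 3.9** (Convergence rate for exact characteristics). *Suppose Assumptions 1 and 2 hold, and draw $m$ independent seeds from $\mu_0$. Almost surely, all pairs $\nu,\nu'\in\mathscr P$ with the same characteristics from these seeds satisfy $\nu'=\nu$ if $d=1$, and*

$$\mathcal R(\nu,\nu')\le C\exp\big(-c\,m^{1/(d-1)}\log m\big)\qquad\text{if }d\ge2 .$$

The bound is uniform in the time pair $(t,s)$ and needs no early stopping. It shows that the rate $m^{-2/(d+4)}$ is not an information limit for characteristic fitting. The comparison concerns information only. Our student searches over exact flows and sees exact trajectories, whereas the student in [9] is a neural network trained on a numerical teacher.

### 3.4. Analysis at Finite Precision

Analytic continuation amplifies errors, so it is natural to ask what remains at finite precision. Let $k_\delta=\log(1/\delta)/\log\log(1/\delta)$. For $\rho\ge1$, let $m_\rho(\delta)$ be the least number of seeds $z_i$, with $|z_i|\le k_\delta$, such that all $\nu,\nu'\in\mathscr P$ satisfy

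$$\max_i\sup_{0\le t\le1}\big|g^\nu_{0,t}(z_i)-g^{\nu'}_{0,t}(z_i)\big|\le\delta^\rho\quad\Longrightarrow\quad\mathcal R(\nu,\nu')\le\delta^2 .$$

**Theorem 3.10** (Sharp number of characteristics). *Suppose Assumptions 1 and 2 hold, and let $d\ge2$. There is $\rho_0=\rho_0(d,\sigma)$ such that, for each $\rho\ge\rho_0$ and all sufficiently small $\delta$,*

$$c\,\rho^{-1}k_\delta^{\,d-1}\le m_\rho(\delta)\le C\,k_\delta^{\,d-1}.$$

*The upper bound is attained by a grid of seeds in $Q$ that lies on two coordinate hyperplanes.*

*In contrast, for any $m\le c\,k_\delta^{\,d}$ seeds there are $\nu,\nu'\in\mathscr P$ with identical endpoints $g_{0,1}(z_i)$ and $W_2(\mu_1^\nu,\mu_1^{\nu'})>\delta$.*

Thus training on whole trajectories, as in [9], saves a factor of order at least $k_\delta$ in the number of seeds over training on noise–sample pairs, as in [15].

## 4. Conclusions and Future Work

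For Gaussian-smoothed targets, one exact characteristic generically determines the probability flow. At polynomial precision, the worst-case number is of order $k_\delta^{d-1}$.

Several questions remain open. We have no explicit description of the rigid measures, and we do not know whether the exponent in Theorem 3.9 is optimal for exact data. The upper bound in Theorem 3.10 uses chosen seeds, and we do not know whether Gaussian seeds attain it. Finally, the results give no efficient reconstruction algorithm, and their constants depend on the dimension.

## Outline of the Appendices

(I) Appendix A discusses related work.

(II) Appendix B proves the results of Section 2.

(III) Appendices C, D, E and F prove the results of Sections 3.1, 3.2, 3.3 and 3.4, respectively.

## Appendix A. Related Work

### A.1. Theory of flow maps

The closest work is [9], from which we take the target class and the use of whole trajectories as data. Gao et al. [10] study neural approximation of the flows of Gaussian mixtures. Yakovlev [21] obtains rates for learning flow maps by self-distillation under low-dimensional structure. The stability theorems of [5, 6] bound the distance between flow maps in terms of the distance between targets. To our knowledge, identification of the target from finitely many characteristics has not been studied.

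### A.2. Identification from few observations

Sontag [16] bounds the number of experiments needed to identify an analytic ODE in terms of its number of parameters. Here that number is infinite. Botvinick-Greenhouse and Yang [3] recover a transport map from finitely many pushforward densities, each of which is a function of $d$ variables. For the heat equation on an interval, one well-placed sensor determines the initial temperature [7, 8]. That result relies on a discrete simple spectrum, which is absent on $\mathbb R^d$.

### A.3. Sources of the techniques

Using holonomy along an invariant hypersurface to show that leaves are large goes back to Khudai-Verenov and Ilyashenko; see [12]. Approximating flows by near-identity holonomy maps is central to [14]. Those works treat polynomial vector fields and do not apply to the family $\mathcal X_\nu$.

The random perturbation in Proposition 3.3 is a prevalence argument in the sense of [11]. Zero sets of harmonic polynomials, used in Proposition 3.8, are the classical obstruction to injectivity of spherical means [1]. Moment comparison, as in Lemma E.1, is standard for Gaussian mixtures and the heat equation [13, 20].

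## Appendix B. Proof of Results in Section 2

*Proof of Proposition 2.1.* Write $X_1=U+\sigma G$, where $U\sim\nu$ and $G$ is an independent standard Gaussian. The process $X_t-\beta_tU$ is Gaussian and independent of $U$. It has covariance $\tau_t^2I_d$, and its covariance with its time derivative is $\tau_t\dot\tau_tI_d$. Hence the velocity in (1.1) equals

$$\frac{\dot\tau_t}{\tau_t}\,x+\tau_t\dot\gamma_t\,\mathbb E[U\mid X_t=x].$$

By Bayes' rule, $\mathbb E[U\mid X_t=x]=F_\nu(\gamma_t,x/\tau_t)$. ∎

*Proof of Lemma 2.2.* The generating function of the Hermite polynomials gives

$$Z_\nu(\gamma w,\gamma^2)=\sum_{\mathbf a}\gamma^{|\mathbf a|}\frac{m_{\mathbf a}(\nu)}{\sqrt{\mathbf a!}}H_{\mathbf a}(w),\qquad F_\nu=\gamma^{-1}\nabla_w\log Z_\nu(\gamma w,\gamma^2).\tag{B.1}$$

Thus the coefficient of $\gamma^l$ in $F_\nu$ is a polynomial in $w$ of degree at most $l$, and it involves only moments of order at most $l+1$. Comparing coefficients in (2.1) proves (a) by induction.

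Under the hypothesis of (b), equation (B.1) gives $F_{\nu'}-F_\nu=\gamma^{n-1}\nabla h_n+O(\gamma^n)$. This proves (b).

The set $A(\nu,\nu')$ is the common zero set of the polynomials $c_n^{\nu'}-c_n^\nu$. If it is $\mathbb C^d$, then (b) gives $h_n=0$ for all $n$, by induction. Compactly supported measures are determined by their moments, so $\nu'=\nu$. ∎

*Proof of Lemma 2.3.* Both $Z_\nu(\gamma w,\gamma^2)$ and $Z_{\nu'}(\gamma w,\gamma^2)$ equal $1$ at $\gamma=0$. Hence $z\in A(\nu,\nu')$ if and only if the entire function

$$(Z_\nu\nabla Z_{\nu'}-Z_{\nu'}\nabla Z_\nu)(\gamma w,\gamma^2)$$

vanishes on the germ of the integral curve of $\mathcal X_\nu$ through $(0,z)$. Such vanishing persists under analytic continuation, which proves (a).

For (b), weak convergence in $\mathscr P$ implies locally uniform convergence of $\mathcal X_\nu$. The endpoint of a fixed time path therefore depends continuously on $(\nu,z)$. Since $\mathcal X_\nu$ is transverse to $\{\gamma=0\}$, a short additional time path brings the perturbed endpoint to $\{0\}\times O$. ∎

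## Appendix C. Proof of Results in Section 3.1

*Proof of Proposition 3.2.* Let $\nu_0$ be non-degenerate.

*Step 1. Holonomy maps.* With $\gamma=s/r$, $w=ry$ and $\eta=r^{-2}$, equation (2.1) becomes

$$\frac{dy}{ds}=\eta\,f_\nu(sy,\eta s^2).\tag{C.1}$$

Fix a unit vector $\theta_0\in\mathbb C^d$, and choose $d$ poles of $s\mapsto f_{\nu_0}(s\theta_0,0)$ with linearly independent residues. Let $\ell_j$ be a loop based at $0$ that avoids the zeros of $M_{\nu_0}(s\theta_0)$, winds once around the $j$-th pole, and winds around no other zero.

For $(\nu,\theta,\eta)$ in a small neighborhood of $(\nu_0,\theta_0,0)$, the solution of (C.1) with $y(0)=\theta$ continues along $\ell_j$. It returns with the value

$$T_{j,\eta}(\theta)=\theta+\eta V_j(\theta)+O(\eta^2),\qquad V_j(\theta)=\oint_{\ell_j}\frac{\nabla M_\nu(s\theta)}{M_\nu(s\theta)}\,ds,\tag{C.2}$$

where the error is uniform in that neighborhood. By construction, $r\theta$ is $\nu$-linked to $rT_{j,\eta}(\theta)$.

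After shrinking the neighborhood, the holomorphic fields $V_1,\dots,V_d$ are linearly independent at each of its points. By the argument principle,

$$\theta\cdot V_j(\theta)=2\pi iN_j\quad\text{for an integer }N_j\ge1.\tag{C.3}$$

Cover the unit sphere by finitely many of the resulting neighborhoods of points $\theta_0$. Let $\mathscr V$ be the intersection of the corresponding neighborhoods of $\nu_0$. Fix $\nu\in\mathscr V$ and write $A=A(\nu,\nu')$.

*Step 2. The set $A$ is unbounded.* Let $z\in\Omega_R$ and $r=|z|$, so that $r^2\ge R/\sqrt2$. For large $R$, Step 1 links $z$ to $z^+=rT_{1,\eta}(z/r)$. By (C.2) and (C.3),

$$z^+\cdot z^+=z\cdot z+4\pi iN_1+O(r^{-2}).$$

Choose $R$, uniformly over $\mathscr V$, so large that $\varphi(z^+)\ge\varphi(z)+1$. Then $z^+\in\Omega_R$, and the step can be repeated indefinitely.

If $A$ meets $\Omega_R$, Lemma 2.3(a) therefore gives $z_n\in A$ with $r_n=|z_n|\to\infty$. After passing to a subsequence, $z_n/r_n\to\theta_*$.

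*Step 3. The set $A$ is all of $\mathbb C^d$.* Let $Y$ be the set of limits of convergent sequences $y_n$ with $r_ny_n\in A$ for all large $n$. Then $\theta_*\in Y$. Take the loops of a neighborhood that contains $\theta_*$, and let $\psi_j^t$ be the local flow of $V_j$.

By (C.2), the map $T_{j,\eta}$ is an Euler step for $V_j$ up to an error $O(\eta^2)$. For small $t\ge0$ and $\eta_n=r_n^{-2}$, its $\lfloor t/\eta_n\rfloor$-th iterate therefore converges to $\psi_j^t$, uniformly near $\theta_*$. Each step preserves the condition $r_ny\in A$. Consequently,

$$\Psi(t_1,\dots,t_d):=\psi_d^{t_d}\circ\dots\circ\psi_1^{t_1}(\theta_*)\in Y\qquad\text{for all small }t_j\ge0 .$$

Suppose that a nonzero polynomial vanishes on $A$. Its top-degree homogeneous part $G$ then vanishes on $Y$. The holomorphic function $G\circ\Psi$ vanishes on a real cube, and hence near $0\in\mathbb C^d$. Since the vectors $V_j(\theta_*)$ are independent, $\Psi$ is a local biholomorphism. Thus $G=0$, which is a contradiction.

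Lemma 2.2(c) now gives $A=\mathbb C^d$ and $\nu'=\nu$. ∎

*Proof of Proposition 3.3.* It suffices to approximate a density $p_0$ that is bounded below by a positive constant on $Q$. Let $\phi_1,\phi_2,\dots$ be a basis of the real polynomials with $\int_Q\phi=0$. Set

$$p=p_0+\sum_jt_j\phi_j,$$

where the $t_j$ are independent and uniform on intervals centered at zero. Choose the intervals so short that $\sum_j\|t_j\phi_j\|_\infty$ is as small as we wish. We show that $p$ is almost surely non-degenerate. Write $M$ for its Laplace transform.

*Step 1. A dimension count.* Let $O\subset\mathbb R^r$ be open and let $N>r$. Let $G:O\times Q\to\mathbb R^N$ and $b:O\to\mathbb R^N$ be smooth. Assume that $1,G_1(y,\cdot),\dots,G_N(y,\cdot)$ are linearly independent for every $y$. We claim that almost surely no $y\in O$ solves

$$\int_QG(y,u)\,p(u)\,du=b(y).\tag{C.4}$$

Indeed, by the Weierstrass theorem, the matrix $(\int_QG_i\phi_j)_{i,j}$ has an invertible $N\times N$ submatrix at each $y$. This submatrix remains invertible nearby. Condition on all the coefficients $t_j$ that it does not involve. Then (C.4) confines the other $N$ coefficients to a smooth image of an $r$-dimensional set, which is Lebesgue null. Countably many such neighborhoods cover $O$.

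*Step 2. Few zeros on a line are exceptional.* Let $n=2d+1$. Consider the parameters $(\theta,v,s_1,\dots,s_n)\in\mathbb C^{2d+n}$ for which $v\ne0$ and the $2n$ points $s_j\theta,\overline{s_j\theta}$ are distinct. The equations

$$M(s_j\theta)=0,\qquad v\cdot\nabla M(s_j\theta)=0,\qquad 1\le j\le n,$$

have the form (C.4), with $N=4n>4d+2n=r$. The independence hypothesis holds because exponentials with distinct exponents are linearly independent over the polynomials. So almost surely these equations have no solution.

No zero of $M$ is real. Hence any $4d+1$ zeros include $2d+1$ of which no two are conjugate. It follows that, almost surely, for all nonzero $\theta$ and $v$, at most $4d$ zeros of $M$ on $\mathbb C\theta$ satisfy $v\cdot\nabla M=0$. Taking $v=\theta$ shows that at most $4d$ zeros of $s\mapsto M(s\theta)$ are multiple.

*Step 3. Every line contains many zeros.* Rescale $\theta$ so that one coordinate equals $1$. The function $M(s\theta)$ has exponential type. If it has at most $8d$ distinct zeros, Hadamard's factorization theorem gives

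$$M(s\theta)=e^{b_0s}\prod_{j=1}^{8d}(1-b_js)^{n_j},\qquad b_j\in\mathbb C,\quad n_j\in\mathbb N .$$

Fix the integers $n_j$ and the normalized coordinate; there are countably many choices. The remaining parameters have real dimension $18d$.

Compare the real parts of the derivatives of orders $1,\dots,18d+1$ at $s=0$. This gives a system (C.4) with $G_l=\operatorname{Re}\,(\theta\cdot u)^l$. These are nonzero homogeneous polynomials of distinct positive degrees, so Step 1 applies. Almost surely, every line $\mathbb C\theta$ contains more than $8d$ distinct zeros.

By Steps 2 and 3, for all nonzero $\theta$ and $v$ there is a simple zero on $\mathbb C\theta$ at which $v\cdot\nabla M\ne0$. The residue there is $\nabla M/(\theta\cdot\nabla M)$. Thus no $v\ne0$ annihilates all the residues. ∎

## Appendix D. Proof of Results in Section 3.2

Fix an admissible density $p$. Constants in this appendix may depend on $p$. We use the coordinates $\lambda=\gamma^2$ and $x=w/\gamma$, with principal branches on $\operatorname{Re}\lambda>0$. Put

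$$P=\Big(\frac\lambda{2\pi}\Big)^{d/2}\!\int e^{-\lambda(x-u)\cdot(x-u)/2}p(u)\,du,\qquad E=\varepsilon\Big(\frac\lambda{2\pi}\Big)^{d/2}e^{-\lambda x\cdot x/2},\qquad S=xP+\frac{\nabla_xP}\lambda .$$

Then $\mathcal X_{\nu_\varepsilon}$ is a nonvanishing multiple of $(P+E,S)$. Equation (2.1) reads

$$\frac{dw}{d\gamma}=F=\frac S{P+E},\qquad\text{or equivalently}\qquad\frac{dx}{d\lambda}=\frac{\lambda^{-1}\nabla_xP-xE}{2\lambda(P+E)}.\tag{D.1}$$

### D.1. Auxiliary Lemmas

**Lemma D.1.** *There is $c_0>0$ such that, if $|\lambda|\ge1$, $\operatorname{Re}\lambda>0$ and $|\operatorname{Im}x|^3\le c_0\operatorname{Re}(1/\lambda)$, then*

$$|\nabla_xP|\le C,\qquad|P-p(\operatorname{Re}x)|\le C\big(|\operatorname{Im}x|+|\lambda|^{-1}\big).$$

*Proof.* The function $p$ is compactly supported and, like $e^{-1/t}\mathbf 1_{t>0}$, belongs to the Gevrey class of order $2$. Hence $|\widehat p(\omega)|\le Ce^{-c|\omega|^{1/2}}$. Fourier inversion gives

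$$P=(2\pi)^{-d}\int e^{i\omega\cdot\operatorname{Re}x}\,e^{\zeta}\,\widehat p(\omega)\,d\omega,\qquad\zeta=-\omega\cdot\operatorname{Im}x-\frac{|\omega|^2}{2\lambda}.$$

The real part of $\zeta$ can be positive only if $|\omega|\le2|\operatorname{Im}x|/\operatorname{Re}(1/\lambda)$. In that case $\operatorname{Re}\zeta\le|\omega||\operatorname{Im}x|\le(2c_0|\omega|)^{1/2}$. For small $c_0$, this growth is absorbed by the decay of $\widehat p$. Both bounds follow, the second from $|e^\zeta-1|\le|\zeta|e^{\max(\operatorname{Re}\zeta,0)}$. ∎

**Lemma D.2** (Real limits). *Let $R>0$. For all small $\varepsilon\geq0$ and all real seeds with $|z|^2\le R$, there is $a\in B$ such that $x(\lambda)=a+O(1/\lambda)$ as $\lambda\to+\infty$.*

*Proof.* First take $\varepsilon=0$. On the convex set $B$ we have $\nabla^2\log p\preceq C_0I_d$ for some $C_0>0$. The Brascamp–Lieb inequality [4] implies that a density $e^{-V}$ on a convex set, with $\nabla^2V\succeq\kappa I_d$ for some $\kappa>0$, has covariance at most $\kappa^{-1}I_d$. Apply this to the density proportional to $p(u)e^{-\lambda|x-u|^2/2}$. For $\lambda\ge2C_0$ we obtain

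$$\nabla_x^2\log P=\lambda^2\operatorname{Cov}-\lambda I_d\preceq2C_0I_d .$$

Since $\partial_\lambda P=-\Delta P/(2\lambda^2)$, equation (D.1) gives

$$\frac d{d\lambda}\log P(x(\lambda),\lambda)=-\frac{\Delta\log P}{2\lambda^2}\ge-\frac{dC_0}{\lambda^2}.$$

By compactness of the ball of seeds, there is $c_1>0$ such that $P(x(\lambda),\lambda)\ge4c_1$ for all these seeds and all $\lambda\ge2C_0$.

Fix a large $\lambda_*$. Lemma D.1 gives $p(x(\lambda_*))\ge3c_1$ for $\varepsilon=0$. By continuity, $p(x(\lambda_*))\ge2c_1$ for all small $\varepsilon$.

For $\lambda\ge\lambda_*$, as long as $p(x)\ge c_1$, we have $x\in B$, $P\ge c_1/2$ and $0\le E\le C/\lambda$. Therefore $|dx/d\lambda|\le C'\lambda^{-2}$, with $C'$ independent of $\lambda_*$ and of $\varepsilon\le1$. If $\lambda_*$ was chosen large enough, the condition $p(x)\ge c_1$ persists for all $\lambda\ge\lambda_*$. The claim follows by integration. ∎

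### D.2. Proof of Proposition 3.4

Fix a small $\varepsilon>0$, a seed $z$ and its limit $a\in B$ from Lemma D.2. We show that, as $\Lambda\to\infty$, the seed $z$ is linked to a seed

$$z_\Lambda=\sqrt{i\Lambda}\,\big(a+o(1)\big).\tag{D.2}$$

This suffices, because $\varphi(z_\Lambda)=\Lambda(|a|^2+o(1))\to\infty$. Constants may now depend on $\varepsilon$ and $z$, but not on $\Lambda$. Set

$$b=|a|^2,\qquad\kappa=\frac b{9d}<1,\qquad K=8\,(2/\kappa)^{d/2}\big(\|p\|_\infty+1\big).$$

We follow the real solution up to $\lambda=\Lambda$ and then continue it in four steps. In each of the first three steps, we assume certain bounds and derive strictly better ones for large $\Lambda$. By continuity, the solution then exists and satisfies these bounds along the whole path.

*Step 1. Move to the imaginary direction.* We use

$$L=\log E=\log\varepsilon+\tfrac d2\log(\lambda/2\pi)-\lambda\,x\cdot x/2$$

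as the parameter. With $J=x\cdot S-d\,(P+E)/\lambda$, equation (D.1) becomes

$$\frac{d\lambda}{dL}=-\frac{2(P+E)}J,\qquad\frac{dx}{dL}=\frac{xE-\lambda^{-1}\nabla_xP}{\lambda J}.\tag{D.3}$$

Wherever $J\ne0$, this field is a holomorphic multiple of $\mathcal X_{\nu_\varepsilon}$. In particular, zeros of $P+E$ cause no difficulty.

The initial value of $L$ is real and equals $L_0=-b\Lambda/2+\frac d2\log\Lambda+O(1)$. Choose $L_1=-ib\Lambda/2+O(1)$ with $e^{L_1}=iK$, and move $L$ along the segment $[L_0,L_1]$. This segment has length $O(\Lambda)$. Along it, $|E|\le K$ and $\int|E|\,|dL|=O(1)$.

Assume that

$$|x-a|\le\Lambda^{-3/4},\qquad\operatorname{Re}\lambda\ge1,\qquad\Lambda/2\le|\lambda|\le2\Lambda .$$

Then $|\operatorname{Im}x|^3\le\Lambda^{-9/4}$ and $\operatorname{Re}(1/\lambda)\ge\Lambda^{-2}/4$, so Lemma D.1 applies. It gives

$$P=p(a)+O(|x-a|+\Lambda^{-1}),\qquad J=b\,p(a)+O(|x-a|+\Lambda^{-1}).$$

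The second equation in (D.3) yields $|dx/dL|\le C(|E|\Lambda^{-1}+\Lambda^{-2})$, and hence $x=a+O(1/\Lambda)$. The first equation then yields $d\lambda/dL=-2/b+O(|E|+\Lambda^{-1})$.

Thus $\lambda$ stays within $O(1)$ of the segment from $\Lambda$ to $i\Lambda+\frac db\log\Lambda$, which improves the assumed bounds. At the endpoint,

$$\lambda_1=i\Lambda+\tfrac db\log\Lambda+O(1),\qquad x_1=a+O(1/\Lambda),\qquad E=iK .$$

*Step 2. Leave the support.* Let $\lambda=\lambda_1-it$ for $0\le t\le(1-\kappa)\Lambda$. Then $\operatorname{Re}\lambda\ge1$ and $\lambda/\lambda_1=1-t/\Lambda+O(\Lambda^{-1}\log\Lambda)$. With $w_1=\sqrt{\lambda_1}\,x_1$, define

$$\widetilde x(t)=(1-t/\Lambda)^{-1/2}a\in\mathbb R^d,\qquad W=e^{-(w\cdot w-w_1\cdot w_1)/2}.$$

Thus $W(0)=1$ and $E=iK(\lambda/\lambda_1)^{d/2}W$.

Assume that $|x-\widetilde x|\le\Lambda^{-3/4}$ and $|W|\ge1/2$. Lemma D.1 applies again, and the choice of $K$ gives $|P/E|\le1/4$. Since $dw/dt=-iF/(2\gamma)$,

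$$\frac{dW}{dt}=\frac{(\lambda_1/\lambda)^{d/2}\,x\cdot S}{2K(1+P/E)}=\frac{(1-t/\Lambda)^{-d/2}\,|\widetilde x|^2\,p(\widetilde x)+O(\Lambda^{-3/4})}{2K(1+P/E)}.$$

The main term in the numerator is real and nonnegative, and $\operatorname{Re}\,(1+P/E)^{-1}\ge4/5$. Hence

$$\operatorname{Re}\frac{dW}{dt}\ge c\,p(\widetilde x(t))-C\Lambda^{-3/4}.$$

We have $p(\widetilde x(t))\ge p(a)/2$ on an initial interval of length $c\Lambda$. Therefore $\int_0^tp(\widetilde x)\ge c't$ on the whole range of $t$, and $\operatorname{Re}W\ge1+c''t$.

It follows that $|F|\le C/(1+t)$. Integrating gives $|w-w_1|\le C\Lambda^{-1/2}\log\Lambda$, and so $x=\widetilde x+O(\Lambda^{-1}\log\Lambda)$. Both assumed bounds are improved. At the endpoint $(\gamma_2,w_2)$,

$$\gamma_2^2=i\kappa\Lambda+O(\log\Lambda),\qquad\gamma_2w_2=i\sqrt\kappa\,\Lambda a+O(\log\Lambda),\qquad w_2=\sqrt{i\Lambda}\,(a+o(1)).\tag{D.4}$$

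*Step 3. Descend while the atom dominates.* Let $\gamma=s\gamma_2$, where $s$ decreases from $1$ to $K'/\Lambda$ and $K'\ge1$ is a constant to be chosen. Assume that $|w-w_2|\le\Lambda^{-1/2}$, and put $\xi=\gamma w$.

Since $\sqrt\kappa\,|a|=3\kappa\sqrt d$, the relations (D.4) give, for all $u\in Q$,

$$|\xi|\asymp s\Lambda,\qquad|\lambda u|\le|\xi|/2,\qquad\big|e^{\xi\cdot u-\lambda|u|^2/2}\big|\le\Lambda^{Cs}\le(1+s\Lambda)^C .$$

The last inequality follows from the convexity of $s\mapsto\Lambda^s$.

Let $v=\overline\xi/|\xi|$. The operator $(v\cdot(\xi-\lambda u))^{-1}\,v\cdot\nabla_u$ leaves the exponential unchanged. Its coefficient, and each $u$-derivative of that coefficient, is $O(1/|\xi|)$ on $Q$. Integrating by parts sufficiently many times gives

$$|Z_p(\xi,\lambda)|+|\nabla Z_p(\xi,\lambda)|\le C(s\Lambda)^{-2},$$

with $C$ independent of $K'$. For large $K'$ we get $|Z_p|\le\varepsilon/2$. Hence $F=\nabla Z_p/(\varepsilon+Z_p)=O((s\Lambda)^{-2})$, and

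$$|w-w_2|\le C\sqrt\Lambda\int_{K'/\Lambda}^1(s\Lambda)^{-2}\,ds\le\frac C{K'\sqrt\Lambda}.$$

This improves the assumed bound once $K'$ is large. Fix such a $K'$.

*Step 4. Return to $\gamma=0$.* Now write $\gamma=s\gamma_2/\Lambda$ and $y=\gamma_2w/\Lambda$. This gives equation (C.1) with $\eta=\gamma_2^2/\Lambda^2=O(1/\Lambda)$. Step 3 ends at $s=K'$, where $y\to\theta:=i\sqrt\kappa\,a$ as $\Lambda\to\infty$. Passing to the limit in $|Z_p|\le\varepsilon/2$ shows that $M_{\nu_\varepsilon}(K'\theta)\ne0$.

Join $K'$ to $0$ by a fixed path that avoids the zeros of $M_{\nu_\varepsilon}(s\theta)$. For large $\Lambda$, the solution continues along this path, and $y$ changes by $O(1/\Lambda)$. We reach $\gamma=0$ with $w=w_2+O(\Lambda^{-1/2})$. This proves (D.2). ∎

### D.3. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* Let $\mathscr U$ be the interior of the set of rigid measures, and let $p_0$ be a density on $Q$. By Proposition 3.3, there is a non-degenerate density arbitrarily close to $p_0$ in $L^1$. Take its neighborhood $\mathscr V$ and threshold $R$ from Proposition 3.2.

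Choose an admissible $p\in\mathscr V$ that is still close to $p_0$. Then choose $\varepsilon>0$ so small that $\nu_\varepsilon\in\mathscr V$ and Proposition 3.4 applies.

By Lemma 2.3(b) and compactness of the ball $\{z\in\mathbb R^d:|z|^2\le R\}$, the measure $\nu_\varepsilon$ has an open neighborhood $\mathscr W\subset\mathscr V$ such that, for every $\nu\in\mathscr W$, each seed in this ball is $\nu$-linked to a point of $\Omega_R$. All other real seeds already lie in $\Omega_R$.

Suppose that $\nu\in\mathscr W$ and $\nu'$ have an arc of a characteristic in common. By real analyticity in $\gamma$, the two characteristics coincide. Their common seed therefore lies in $A(\nu,\nu')$. By Lemma 2.3(a), this set meets $\Omega_R$, and Proposition 3.2 gives $\nu'=\nu$. Thus $\mathscr W\subset\mathscr U$.

Finally, replace $\delta_0$ in $\nu_\varepsilon$ by a smooth density on $Q$ concentrated near $0$. The resulting density lies in $\mathscr W$ and is within $2\varepsilon$ of $p$ in $L^1$. ∎

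*Proof of Corollary 3.6.* The map $\nu'\mapsto g^{\nu'}_{0,\cdot}(z)$ is continuous from the compact set $\mathscr P$ to $C([0,T];\mathbb R^d)$, so minimizers exist. Comparing $\widehat\nu_K$ with the candidate $\nu$ gives

$$\frac1K\sum_{k=0}^K\big|g^{\widehat\nu_K}_{0,t_k}(z)-g^\nu_{0,t_k}(z)\big|^2\to0 .$$

Every weak limit point of $\widehat\nu_K$ therefore shares this characteristic with $\nu$ on $[0,T]$, and so equals $\nu$. Hence all moments converge, and Lemma E.1 below gives $\mathcal R(\nu,\widehat\nu_K)\to0$. ∎

## Appendix E. Proof of Results in Section 3.3

*Proof of Proposition 3.8.* Translating a measure by $v$ adds $\gamma v$ to every solution of (2.1). We may therefore place the center of symmetry at the origin. The solution with seed $z_i$ then stays in $\mathbb Rz_i$.

For $d\ge3$, the dimension of the space of real homogeneous harmonic polynomials of degree $n$ tends to infinity with $n$. So there is such a polynomial $Y\ne0$, of degree at least $2$, with $\nabla Y(z_i)=0$ for every $i$. By homogeneity and Euler's identity, $Y$ and $\nabla Y$ vanish on every $\mathbb Rz_i$.

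For small $\varepsilon\ne0$, the formula $d\nu'=(1+\varepsilon Y)\,d\nu$ defines a probability measure different from $\nu$. The Funk–Hecke formula, applied on each sphere, gives

$$Z_{\nu'}(\xi,\lambda)-Z_\nu(\xi,\lambda)=Y(\xi)\,\psi(\xi\cdot\xi,\lambda)$$

with $\psi$ entire. Hence $F_{\nu'}=F_\nu$ whenever $w\in\mathbb Rz_i$, and the characteristics coincide. ∎

**Lemma E.1** (From moments to flows). *Let $\nu,\nu'\in\mathscr P$. If $|m_{\mathbf a}(\nu)-m_{\mathbf a}(\nu')|\le n^{-n}$ for all $|\mathbf a|\le n$, then $\mathcal R(\nu,\nu')\le Cn^{-n/4}$.*

*Proof.* For $0\le\gamma\le1/\sigma$ and real $w$, both fields $F_\nu$ and $F_{\nu'}$ are bounded by $\sqrt d$ and are $(d/\sigma)$-Lipschitz in $w$. In particular, the two flows differ by at most $C$ everywhere, so we may assume that $n$ is large.

Let $|w|\le2n^{3/4}$. On the complex polydisc $\|u\|_\infty\le n^{1/4}$, the function $e^{\gamma w\cdot u-\gamma^2u\cdot u/2}$ and its product with $u$ are bounded by $e^{Cn}$. Their Taylor coefficients of order $\mathbf a$ are thus at most $e^{Cn}n^{-|\mathbf a|/4}$.

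Integrate these series against $\nu'-\nu$, using the hypothesis for $|\mathbf a|\le n$ and the bound $1$ for the other moment differences. Since $Z_\nu,Z_{\nu'}\ge e^{-Cn}$ at $(\gamma w,\gamma^2)$, we obtain

$$|F_\nu-F_{\nu'}|\le e^{Cn}n^{-n/4}.$$

By Grönwall's inequality, a bound of the same form holds for $|g^\nu_{t,s}(x)-g^{\nu'}_{t,s}(x)|$ whenever $|x|\le\tau_tn^{3/4}$. The remaining points have $\mu_t^\nu$-probability at most $Ce^{-cn^{3/2}}$. Squaring and integrating proves the claim. ∎

*Proof of Theorem 3.9.* Fix $n\ge1$. Consider the subspace of $\mathscr H_n$ consisting of the polynomials whose gradient vanishes at the seeds drawn so far. While this subspace is nonzero, the next seed almost surely lowers its dimension, because a nonzero polynomial vanishes only on a null set. So after $m$ seeds it is almost surely zero, provided that $(n+1)^{d-1}\le m$.

On the intersection of these events, Lemma 2.2(b) gives $h_n=0$ for all such $n$, by induction. For $d=1$, all moments agree. For $d\ge2$, apply Lemma E.1 with $n=\lfloor m^{1/(d-1)}\rfloor-1$, adjusting $C$ for small $m$. ∎

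## Appendix F. Proof of Results in Section 3.4

Write $k=k_\delta$, so that $k\log k\sim\log(1/\delta)$.

### F.1. Proof of the Upper Bound in Theorem 3.10

Let $n=\lceil9k\rceil$, so that the bound in Lemma E.1 is at most $\delta^2$ for small $\delta$. Take as seeds the points of $\{0,1/n,\dots,1\}^d$ whose first or second coordinate is zero. There are at most $2(n+1)^{d-1}$ of them. Suppose that the characteristics of $\nu$ and $\nu'$ from these seeds differ by at most $\delta^\rho$.

*Step 1. Linear equations for the moments.* There is a fixed $r\in(0,1/\sigma)$ such that, uniformly over $\mathscr P$:

- $F_\nu$ is holomorphic and bounded on $\{|\gamma|\le r,\ \|w\|_\infty\le3\}$;
- $\|w_\nu(\gamma,z)-z\|_\infty\le1$ for $|\gamma|\le r$ and complex $z$ with $\|z\|_\infty\le1$.

By the two-constants theorem, a holomorphic function that is bounded by $1$ on $|\gamma|<r$ and by $\eta\le1$ on $[0,r)$ is bounded by $\eta^c$ on $|\gamma|\le r/2$. At each seed, this gives $|w_\nu-w_{\nu'}|\le C\delta^{c\rho}$ for $|\gamma|\le r/2$.

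Write $w=w_\nu(\gamma,z)$ and $\dot w=\partial_\gamma w$, and define

$$\Phi(\gamma,z)=\int(u-\dot w)\,e^{\gamma w\cdot u-\gamma^2|u|^2/2}\,d(\nu'-\nu)(u)=\sum_{j\ge1}\gamma^{j-1}\Phi_j(z).$$

The integral against $\nu$ vanishes by (2.1). Hence

$$\Phi=Z_{\nu'}(\gamma w,\gamma^2)\,\big\{F_{\nu'}(\gamma,w_\nu)-F_{\nu'}(\gamma,w_{\nu'})+\dot w_{\nu'}-\dot w_\nu\big\}.$$

Cauchy's estimates now give $|\Phi_j|\le C^j\delta^{c\rho}$ at every seed.

On the other hand, (B.1) gives $\Phi=\sum_j\gamma^{j-1}\{\nabla h_j(w)-\gamma\dot w\,h_j(w)\}$. Expanding around $w=z$, we obtain

$$\Phi_j=\nabla h_j+\sum_{l=1}^{j-1}D_lh_{j-l},\qquad\text{where}\quad\sum_{l\ge0}\gamma^lD_l=\sum_{\mathbf a}\frac{(w-z)^{\mathbf a}}{\mathbf a!}\,(\nabla-\gamma\dot w)\,\partial^{\mathbf a}.\tag{F.1}$$

The differential operator $D_l$ has order at most $l+1$. By Lemma 2.2(a) and Cauchy's estimates, its coefficients are polynomials of degree at most $l$, whose own coefficients are at most $C^l$. In particular, $\deg\Phi_j\le j$.

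*Step 2. Restriction to two hyperplanes.* Let $\|\cdot\|$ be the norm of $L^2(\mu_0)$. Let $\|\cdot\|_*$ be the sum of the $L^2$-norms for the standard Gaussian measures on the two hyperplanes. Lagrange interpolation on the grid gives

$$\|\Phi_j\|_*\le n^{Cn}\delta^{c\rho},\qquad j\le n.\tag{F.2}$$

The univariate Hermite polynomials satisfy $H_l(0)=0$ for odd $l$, and $1/(l+1)\le H_l(0)^2\le1$ for even $l$. Consequently, $\|\cdot\|_*\le2\sqrt{n+1}\,\|\cdot\|$ on polynomials of degree at most $n$. On such polynomials, differentiation and multiplication by a coordinate have operator norm at most $2\sqrt{n+1}$. Hence

$$\|D_lh_{j-l}\|_*\le n^{Cl}\|h_{j-l}\|,\qquad1\le l<j\le n.\tag{F.3}$$

Next let $h=\sum_{|\mathbf a|=j}b_{\mathbf a}H_{\mathbf a}$ with $1\le j\le n$. The squared norm of $\nabla h$ on the first hyperplane equals

$$\sum_{|\mathbf a|=j}b_{\mathbf a}^2\,\big\{a_1H_{a_1-1}(0)^2+(j-a_1)H_{a_1}(0)^2\big\}.$$

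The factor in braces is at least $1/(n+1)$ whenever $a_1<j$. The same holds for the second hyperplane with $a_2$ in place of $a_1$. Every $\mathbf a$ has $a_1<j$ or $a_2<j$, so

$$\|h\|\le\sqrt{n+1}\,\|\nabla h\|_*.\tag{F.4}$$

*Step 3. Solving the triangular system.* Combining (F.1)–(F.4) gives

$$\|h_j\|\le n^{Cn}\delta^{c\rho}+\sum_{l=1}^{j-1}n^{Cl}\|h_{j-l}\|,\qquad j\le n .$$

By induction, $\|h_j\|\le n^{Cn}(2n^C)^j\delta^{c\rho}$. By (2.2), all moments of order at most $n$ then differ by at most $n^{C'n}\delta^{c\rho}$.

Since $n\log n\asymp\log(1/\delta)$, this is at most $n^{-n}$ once $\rho\ge\rho_0(d,\sigma)$. Lemma E.1 gives $\mathcal R(\nu,\nu')\le\delta^2$. ∎

### F.2. Proof of the Lower Bounds in Theorem 3.10

*Step 1. A sphere of targets with separated antipodes.* Let $n=\lfloor c_1k\rfloor$, where $c_1\in(0,1)$ is a small constant. Consider the grid $k^{-3}\{0,\dots,n\}^d$, which has $N=(n+1)^d$ points.

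Let $\mathbb S$ be the set of signed measures $\zeta$ on this grid with total mass zero and $\max_u|\zeta(\{u\})|=1/N$. It is a centrally symmetric topological sphere of dimension $N-2$. Let $\nu_\zeta\in\mathscr P$ be the uniform measure on the grid plus $\zeta$.

Given $\zeta\in\mathbb S$, let $\ell$ be the tensor Lagrange polynomial of a grid point at which $|\zeta|=1/N$. Its degree is at most $dn$, and its coefficients are at most $k^{Cn}$. The polynomial $G=e^{-\sigma^2\Delta/2}\ell$ satisfies

$$\int G\,d\mu_1^\nu=\int\ell\,d\nu,\qquad|\nabla G(x)|\le k^{Cn}(1+|x|)^{dn}.$$

Apply the Cauchy–Schwarz inequality under an optimal coupling, together with Gaussian moment bounds. This gives

$$\frac2N=\Big|\int\ell\,d(\nu_\zeta-\nu_{-\zeta})\Big|\le k^{Cn}\,W_2\big(\mu_1^{\nu_\zeta},\mu_1^{\nu_{-\zeta}}\big).$$

For small $c_1$, the Wasserstein distance therefore exceeds $\delta$ for every $\zeta\in\mathbb S$.

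*Step 2. Endpoints.* The Borsuk–Ulam theorem states that a continuous map $\mathbb S\to\mathbb R^q$, with $q\le N-2$, takes the same value at some pair $\pm\zeta$. Apply it to $\zeta\mapsto(g_{0,1}^{\nu_\zeta}(z_i))_{i\le m}$, for which $q=md$. This proves the last assertion of the theorem.

*Step 3. Whole characteristics.* Let $|z_i|\le k$ and $J=\lceil2\rho k\rceil$. If $m\le c\rho^{-1}k^{d-1}$ with $c$ small, then $mdJ\le N-2$. By the Borsuk–Ulam theorem and Lemma 2.2(a), there is $\zeta\in\mathbb S$ such that $\nu_\zeta$ and $\nu_{-\zeta}$ have the same coefficients $c_j(z_i)$ for all $j\le J$ and $i\le m$.

Both measures are supported in $[0,k^{-2}]^d$. For a small $c_2=c_2(d)$, and for complex $|\gamma|\le c_2k$ and $|w|\le2k$, they therefore satisfy $|Z(\gamma w,\gamma^2)-1|\le1/2$ and $|F|\le Ck^{-2}$.

Their solutions are thus holomorphic on $|\gamma|\le c_2k$ and stay within distance $1$ of the seed. Cauchy's estimates give $|c_j(z_i)|\le(c_2k)^{-j}$. Hence, for small $\delta$, the two characteristics from each seed differ on $[0,1]$ by at most

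$$C\sum_{j>J}(c_2\sigma k)^{-j}\le\delta^\rho .$$

By Step 1, however, $\mathcal R(\nu_\zeta,\nu_{-\zeta})>\delta^2$. Therefore $m_\rho(\delta)\ge c\rho^{-1}k^{d-1}$. ∎
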